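# False minima of the residuals of quadratic systems

Claude

*Autonomous unpublished manuscript*

## 1. FORMULATION OF THE PROBLEM

Consider a system

$$h_i(x)=0,\qquad i=1,\dots,r,\qquad x\in E_n, \tag{1.1}$$

where the $h_i$ are real polynomials of degree at most two, called quadratics below. Write $h=(h_1,\dots,h_r)$ and let $J$ be its Jacobian matrix. Hrouda [1] solves nonlinear systems by decreasing one of the residuals

$$\alpha(x)=\max_i h_i(x)\ \text{ on }\ \Omega=\{x\mid h(x)\ge 0\},\qquad \beta(x)=\max_i|h_i(x)|. \tag{1.2}$$

We put $\alpha=+\infty$ outside $\Omega$, and $q=\sum_i h_i^2$.

His methods lead to A-stationary or B-stationary points, which need not be roots. For linear systems every B-stationary point minimizes $\beta$ [1, Theorem 4]. For nonlinear systems he mentions, as an intuition only, that A/B-stationary points should be fewer than the stationary points of $q$ [1, footnote 33]. We determine how badly Theorem 4 fails in degree two, and we test the intuition in the worst case.

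A *false minimum* of $\varphi\in\{\alpha,\beta,q\}$ is a point of strict local minimum which is not a root. Let $M_\varphi(n,r)$ be the largest number of false minima that a system (1.1) can have. Put

$$k=\min(n,r-1),\qquad \Gamma=\binom{n+r-1}{n}.$$

The results are as follows.

- **Few equations.** Let $r\ge3$ and $n\ge5(r-1)$. For every norm of the residual, some solvable system has at least $\lfloor n/(5r-5)\rfloor^{r-1}$ compact root-free components in one sublevel set. The same holds for $\alpha$ and for every continuous coercive merit function (Theorem 3).
- **Order of growth.** For $r\ge3$, both $M_\alpha$ and $M_\beta$ equal $\Gamma$ up to a factor $2^{O(k)}$ (Theorem 5). Their order is thus $n^{r-1}$ for fixed $r$ and $r^n$ for fixed $n$. For $r=2$ they are at most 22 (Theorem 2).
- **Square systems.** For $r=n\ge3$, each of $\alpha,\beta$ can have $10^{\lfloor (n-1)/2\rfloor}$ false minima on a system for which $q$ has at most $3^n$ stationary points in all (Theorem 6).

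The main work is the first lower bound. It also shows that, for each fixed $r\ge3$, the largest number of connected components of a nonsingular intersection of $r$ real quadrics in projective $n$-space has order $n^{r-1}$ (Theorem 4).

Upper bounds of this kind have been studied before. Barvinok [4] proved a bound $n^{O(r)}$ for the Betti numbers of sets defined by $r$ quadratic conditions. Lerario [5] obtained $O(n)^{r-1}$ for the sum of the Betti numbers of an intersection of $r$ real quadrics. Nie and Ranestad [3] counted the complex critical points of generic polynomial programs. These results do not say how much of the total can consist of components or of minima. Sometimes very little does: a quadratic on a sphere may have $2n$ isolated critical points, but it has at most one local non-global minimum [2].

The closest lower bound is due to Degtyarev, Itenberg and Kharlamov [6]. They showed that for three quadrics the largest number of components lies between $n^2/4+O(n)$ and $3n^2/8+O(n)$. Their proof uses determinantal representations of plane curves, and products of their examples give only the exponent $2\lfloor r/3\rfloor$. We know of no earlier construction with exponent $r-1$ for any $r\ge4$. For $r=3$ their constant is better than ours.

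## 2. UPPER BOUNDS

**2.1. Concepts and auxiliary facts.** A property is *generic* if it holds for almost all coefficients.

Suppose that $\alpha(x)=t$ (case A) or $\beta(x)=t$ (case B), where $0<t<\infty$. An index $i$ is *upper* if $h_i(x)=t$. It is *lower* if $h_i(x)=0$ in case A, or $h_i(x)=-t$ in case B. Indices of both kinds are *active*.

The point $x$ is *A/B-stationary* if no vector $s$ satisfies $\nabla h_i(x)^Ts<0$ for all upper $i$ and $\nabla h_i(x)^Ts>0$ for all lower $i$. Every local minimum of non-zero level is stationary. (In [1] linear equations are treated slightly differently in case A. Generic systems contain none.)

**Definition 1.** *A trap of $\varphi$ is a bounded open set $U$ such that $\overline U$ contains no root and $\varphi(x)<\min_{\partial U}\varphi$ for some $x\in U$.*

Every sufficiently small ball around a false minimum is a trap.

**Lemma 1.** *Generic quadratics $f,g_1,\dots,g_j$ have the following properties.*

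a) *The gradients of the $g_i$ are linearly independent at each common real zero of the $g_i$. In particular, there is no such zero if $j>n$.*

b) *The system*

$$\nabla f=\sum_i\lambda_i\nabla g_i,\qquad g_1=\dots=g_j=0 \tag{2.1}$$

*has at most $2^j\binom nj$ real solutions. They are nondegenerate and have all $\lambda_i\ne0$.*

This is the count of [3]; we include the short argument.

Proof. At a fixed $x$, the values and gradients of the polynomials can be varied independently through the coefficients. Hence the parametric Sard theorem applies to each of these three systems:

- the system (2.1);
- the system (2.1) with one $\lambda_i$ fixed at zero;
- the system $g=0$, $\sum\lambda_i\nabla g_i=0$, with $\lambda$ on the unit sphere.

Generically the first has only nondegenerate solutions. The other two have fewer unknowns than equations, so they have none.

By the two-homogeneous Bézout theorem [7], equations of bidegrees $(d_i,d_i')$ in $n+j$ unknowns have at most as many isolated solutions as the coefficient of $\xi^n\eta^j$ in $\prod(d_i\xi+d_i'\eta)$. For (2.1) this product is $(\xi+\eta)^n(2\xi)^j$. ∎

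We also need a Morse inequality [8]. Let $D$ be defined by finitely many smooth inequalities whose active gradients are everywhere independent. Let a smooth function have compact sublevel sets on $D$ and finitely many Karush–Kuhn–Tucker (KKT) points. Suppose that at each of them the active multipliers are non-zero and the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints. Let $c_\nu$ count the points at which this restricted Hessian has $\nu$ negative eigenvalues. Then

$$c_0\le b_0(D)+c_1, \tag{2.2}$$

where $b_0$ is the number of connected components.

**2.2. The general estimate.**

**Theorem 1.** *Let $r\ge2$. A generic system (1.1) has at most $(k+3)4^k\Gamma$ A-stationary points of non-zero level, and at most $9^n$ of them if $r=n$. The same bounds hold for B-stationary points.*

*For a generic system, $q$ has at most $\min(2^k\Gamma,3^n)$ stationary points that are not roots. If $r\ge n$, the bound $3^n$ includes the roots.*

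Proof. Let a stationary point $x$ of level $t>0$ have $j+1$ active indices. Choose an active $i_0$ and a sign such that $f=\pm h_{i_0}$ equals $t$ at $x$. For each other active index define $g_i=h_i-f$ if $i$ is upper. If $i$ is lower, define $g_i=h_i$ in case A and $g_i=h_i+f$ in case B.

These polynomials arise from the active $h_i$ by an invertible linear change, so Lemma 1 applies to them. The active gradients are dependent, since otherwise a vector $s$ excluded by stationarity would exist. By Lemma 1a), $x$ therefore solves (2.1), and $j\le k$. Counting the choices of upper and lower indices, we find at most

$$N_j=2^{j+1}\binom r{j+1}\,2^j\binom nj \tag{2.3}$$

such points.

1\. Let $r\le n+1$. Then

$$\sum_j\binom r{j+1}\binom nj=\binom{n+r}{n+1}\le2\Gamma,$$

so $\sum N_j\le4^{k+1}\Gamma$. If $r=n$, formula (2.3) also gives $\sum N_j\le3^n\cdot3^n$.

2\. Let $r\ge n+2$, so that $k=n$. From $\binom nj\le n\binom{n-1}j$ for $j<n$ we obtain

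$$\sum_{j<n}N_j\le\tfrac n2\,4^n\,\Gamma. \tag{2.4}$$

To count the points with $j=n$, apply (2.2) to the function $t$ on

$$D=\{(x,t)\mid 0\le h_i(x)\le t\ \ \forall i\}\quad\text{or}\quad D=\{(x,t)\mid -t\le h_i(x)\le t\ \ \forall i\}.$$

Generically there is no root, and the quadratic parts of the $h_i$ have no common zero on the unit sphere. Thus $t>0$ on $D$ and its sublevel sets are compact. Lemma 1 gives the other hypotheses of (2.2). In particular, the multiplier of $i_0$ equals 1 if $i_0$ is the only possible choice; otherwise a different choice shows that it is non-zero.

By Gordan's theorem and Lemma 1a), the stationary points are exactly the KKT points. Those with $j=n$ have a trivial tangent space and are counted by $c_0$. Those counted by $c_1$ have $j<n$.

In case B we have $b_0(D)=1$, and in case A we have $b_0(D)=b_0(\Omega)$. A generic positive definite quadratic attains its minimum on each component of $\Omega$. Lemma 1 therefore gives

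$$b_0(\Omega)\le\sum_j\binom rj2^j\binom nj\le2^n\binom{n+r}n\le4^n\Gamma.$$

Adding twice the bound (2.4) gives a total of at most $(n+1)4^n\Gamma$.

3\. Consider $q$. Where $h(x)\ne0$, the pair $(J^Th,h_1)$ is a submersion as a function of the coefficients. So generically the non-root stationary points are nondegenerate and satisfy $h_1\ne0$. With $\lambda_i=h_i/h_1$ they give nondegenerate solutions of

$$\nabla h_1+\sum_{i\ge2}\lambda_i\nabla h_i=0,\qquad h_i=\lambda_ih_1\quad(i\ge2).$$

The Bézout number of this system is $\sum_j2^j\binom nj\binom{r-1}j\le2^k\Gamma$. The same points are isolated solutions of the $n$ cubic equations $J^Th=0$, which gives the bound $3^n$. For $r\ge n$, any roots of a generic system are nondegenerate solutions of these equations too. ∎

**Lemma 2.** *Suppose that $\varphi\in\{\alpha,\beta,q\}$ has $N$ disjoint traps. Then there are generic systems arbitrarily close to $h$ with a false minimum in each trap. Consequently the bounds of Theorem 1 also bound $M_\varphi(n,r)$.*

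Proof. For each trap $U$ choose $x_U\in U$ and $t_U$ with $\varphi(x_U)<t_U<\min_{\partial U}\varphi$. The residual is lower semicontinuous jointly in $h$ and $x$. Hence the second inequality survives small perturbations, as does the absence of roots in $\overline U$.

The first inequality survives for $\beta$ and $q$ by continuity. For $\alpha$, first add a small positive constant to every $h_i$. This puts $x_U$ in the interior of $\Omega$, and continuity applies again.

For a generic perturbed system, every minimizer of $\varphi$ on $\overline U$ lies in $U$ and is stationary of non-zero level. There are finitely many such points, so each minimizer is a strict local minimum. ∎

**2.3. Two equations.** Here the estimate of Theorem 1 grows with $n$, but the number of false minima does not. The next lemma is a crude relative of the result in [2], valid for every quadric.

**Lemma 3.** *A quadratic $f$ has at most five strict local minima on the zero set of a quadratic $g$.*

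Proof. On a line or a plane, $f$ has at most one strict local minimum. On an ellipse it is a trigonometric polynomial of degree at most two. On a parabola it is a polynomial of degree at most four. On a branch of a hyperbola it is a combination of $t^{-2},\dots,t^2$. On each of these three curves it is constant or has at most four critical points, so it has at most two strict local minima.

Take any three of the minima. They are not collinear, since their line would lie in $\{g=0\}$. By the preceding observations, their plane meets $\{g=0\}$ in a hyperbola, and they occupy both branches.

Colour a pair $x,x'$ by the sign of $G(x-x')$, where $G$ is the quadratic part of $g$. In suitable affine coordinates of the plane, $g=c(\xi\eta-1)$. For the points $(t,1/t)$ and $(t',1/t')$ we get

$$G(x-x')=-c\,\frac{(t-t')^2}{tt'}.$$

Thus no triangle has three sides of one colour. Every two-colouring of the pairs of six points contains such a triangle. ∎

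**Theorem 2.** *For every $n$, $M_\alpha(n,2)\le22$ and $M_\beta(n,2)\le22$.*

Proof. A false minimum with one active index is a strict local extremum of $h_1$ or $h_2$, and there are at most two of those. A false minimum with two active indices is a strict local minimum of $f$ on $\{g=0\}$, for one of at most four pairs $(f,g)$ from the proof of Theorem 1. Lemma 3 allows five for each pair. ∎

## 3. SYSTEMS WITH FEW EQUATIONS

Lemma 3 shows that one constraint alone cannot produce a number of minima growing with $n$. We therefore use constraints in groups of two or three.

In such a group, the equality case of the Cauchy–Schwarz inequality forces many unknowns to be powers of one or two parameters. Polynomials of high degree in a parameter then become affine functions of the unknowns, and each parameter contributes a factor of order $n$. The remaining constraint of the group normalizes a vector. Section 3.1 extracts one more factor of order $n$ from it.

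**3.1. A function on a sphere.** Fix $m\ge1$ and numbers $0<\mu_1<\dots<\mu_m<1$.

**Lemma 4.** *There are $a_j,w_j>0$, $j=1,\dots,m$, such that the function $S(\lambda)=\sum_j a_j^2/(w_j+\lambda)$ satisfies*

$$S(\lambda)\le2\lambda^{-1/2}\qquad(\lambda>0), \tag{3.1}$$

*with equality exactly at $\lambda=\mu_1^2,\dots,\mu_m^2$.*

The formula below is Newman's [9], with doubled nodes. The positivity of its residues is an instance of Foster's reactance theorem [10].

Proof. Put $P(\mu)=\prod_j(\mu+\mu_j)^2$ and define

$$S(\mu^2)=\frac2\mu\cdot\frac{P(\mu)-P(-\mu)}{P(\mu)+P(-\mu)}.$$

This is a rational function of $\lambda=\mu^2$ with numerator of degree $m-1$ and denominator of degree $m$. For $\mu>0$ we have $P(-\mu)\ge0$, with equality exactly at the $\mu_j$. This gives (3.1) and its cases of equality.

Substituting $\mu=\mathrm i\omega$ gives

$$S(-\omega^2)=\frac{2\tan\theta(\omega)}{\omega},\qquad\theta(\omega)=2\sum_j\arctan\frac\omega{\mu_j}.$$

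On $(0,\infty)$ the function $\theta$ increases from $0$ to $m\pi$. So $\tan\theta$ has $m$ poles $\omega_j>0$, and the numbers $-w_j=-\omega_j^2$ are all the poles of $S$. The residue at $-w_j$ is $4/\theta'(\omega_j)>0$. Denote it by $a_j^2$. ∎

**Lemma 5.** *For $\tau\in E_1$ and $v\in E_m$ with $\|v\|=1$, the function*

$$\Phi(\tau,v)=3\tau^4+\sum_j\bigl(w_jv_j^2-2\tau^3a_jv_j\bigr)$$

*is non-negative. It has exactly $2m$ zeros, one for each value $\tau=\pm\sqrt{\mu_i}$.*

Proof. Add $\tau^4(\|v\|^2-1)=0$ and complete the squares:

$$\Phi=\sum_j(w_j+\tau^4)\Bigl(v_j-\frac{\tau^3a_j}{w_j+\tau^4}\Bigr)^2+\bigl(2\tau^4-\tau^6S(\tau^4)\bigr).$$

The last term is non-negative by (3.1). At a zero, the squares determine $v$ from $\tau$. The value $\tau=0$ would give $v=0$, so a zero must have $\tau^2=\mu_i$ for some $i$.

Conversely, let $\tau^2=\mu_i$. The two sides of (3.1) touch at $\lambda=\tau^4$, so $S'(\tau^4)=-\tau^{-6}$. The vector that annihilates the squares therefore has $\|v\|^2=-\tau^6S'(\tau^4)=1$. ∎

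**3.2. Two types of blocks.** A block of type $d\in\{1,2\}$ will have $d+1$ constraints.

A block of type 1 has the $5m+2$ unknowns $s_1,\ p,\ y_1,\dots,y_{3m}$ and $v,v^{(1)}\in E_m$. With $y_0=1$, put

$$u=(y_0,\dots,y_{3m-1}),\qquad u^{(1)}=(y_1,\dots,y_{3m}).$$

A block of type 2 has the further unknowns $s_2,\ z_1,\dots,z_m$, $\ v^{(2)},z'\in E_m$ and $y'\in E_{3m}$, making $11m+3$ in all. With $z_0=1$, put instead

$$\begin{aligned}
u&=(y_0,\dots,y_{3m-1};\ z_0,\dots,z_{m-1}),\\
u^{(1)}&=(y_1,\dots,y_{3m};\ z'),\\
u^{(2)}&=(y';\ z_1,\dots,z_m).
\end{aligned}$$

Let $T$ be the Chebyshev polynomial of degree $m$. For a polynomial $R(s)$, let $[R]_y$ be the affine function obtained by replacing each $s^j$ with $y_j$, and define $[R]_z$ likewise. Put

$$F=3[T^2]_y^2+\sum_j\bigl(w_jv_j^2-2[T^3]_y\,a_jv_j\bigr)+[T]_z^2, \tag{3.2}$$

omitting the last term for type 1. For a parameter $\delta>0$ define

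$$\begin{aligned}
g_0&=\delta^2\|u\|^2+\|v\|^2-1,\\
g_1&=\delta^2u^Tu^{(1)}+v^Tv^{(1)}-s_1+\tfrac14p^2,\\
g_2&=\delta^2u^Tu^{(2)}+v^Tv^{(2)}-s_2\qquad\text{(type 2 only)},\\
f&=\sum_{l=1}^d\bigl(\delta^2\|u^{(l)}\|^2+\|v^{(l)}\|^2-s_l^2\bigr)+p^2+\delta^3F.
\end{aligned} \tag{3.3}$$

All these functions are quadratics. Expanding $f+\sum_{l=1}^d(s_l^2g_0-2s_lg_l)$ shows that, wherever $g_0=\dots=g_d=0$,

$$f=\sum_{l=1}^d\bigl(\delta^2\|u^{(l)}-s_lu\|^2+\|v^{(l)}-s_lv\|^2\bigr)+\bigl(1-\tfrac12s_1\bigr)p^2+\delta^3F. \tag{3.4}$$

Let $\Lambda$ be the set on which

$$u^{(l)}=s_lu,\quad v^{(l)}=s_lv\quad(l=1,\dots,d),\qquad p=0,\qquad\|v\|=1.$$

Neither $\Lambda$ nor $F$ depends on $\delta$.

**Lemma 6.** *On $\Lambda$ the function $F$ is non-negative and has exactly $2m^{d+1}$ zeros. All of them satisfy $|s_1|<1$.*

Proof. On $\Lambda$ we have $y_j=s_1^j$ and, for type 2, $z_j=s_2^j$. So $\Lambda$ is parametrized by the $s_l$ and the unit vector $v$, and on it

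$$F=\Phi(T(s_1),v)+T(s_2)^2,$$

again without the last term for type 1. The polynomial $T$ takes each value in $(-1,1)$ at exactly $m$ points, all in $(-1,1)$. Now apply Lemma 5. ∎

**3.3. Joining the blocks.** For the rest of Section 3 let

$$r\ge3,\qquad n\ge5(r-1),\qquad m=\Bigl\lfloor\frac n{5(r-1)}\Bigr\rfloor. \tag{3.5}$$

A point is *regular* for a map into $E_r$ if the Jacobian matrix has rank $r$ there.

**Lemma 7.** *There are quadratics $H=(H_1,H')$, $H'=(H_2,\dots,H_r)$, on $E_n$ and at least $m^{r-1}$ open balls $U$ with disjoint closures such that*

a) *$H_1>0$ on $\partial U\cap\{H'=0\}$ for each $U$;*

b) *each $U$ contains a regular zero of $H$;*

c) *for every $c>0$, the map $H$ takes the value $(-c,0)$ at a regular point.*

Proof. Write $r-1$ as a sum of twos and threes, and take the corresponding blocks in disjoint sets of unknowns. A block with $d+1$ constraints uses at most $5m(d+1)$ unknowns, so $n$ unknowns suffice. Let $x''$ collect the unused ones. Let $H'$ list the constraints $g_l$ of all blocks, and put

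$$H_1=\sum_{\rm blocks}f+\|x''\|^2-\delta^4.$$

Let $\Sigma$ be the finite set of points at which $x''=0$ and every block is at one of the zeros in Lemma 6. It has at least $m^{r-1}$ elements. Around its points choose balls with disjoint closures, so small that $s_1<1$ in every block throughout each closure. These balls do not depend on $\delta$. We prove a)–c) for small $\delta$.

Suppose that a) fails for some ball along a sequence $\delta\to0$. Then there are points of $\partial U$ with $H'=0$ and $H_1\le0$, which we may assume converge to some $\bar x\in\partial U$. By (3.4), at these points

$$Q+\delta^3\sum_{\rm blocks}F\le\delta^4,$$

where $Q$ is the sum of $\|x''\|^2$ and all the non-negative terms preceding $\delta^3F$ in (3.4).

The functions $F$ are bounded on $\overline U$, so $Q/\delta^2\to0$. Together with $g_0=0$, this shows that at $\bar x$ we have $x''=0$ and every block lies in its set $\Lambda$. Since $Q\ge0$, we also have $\sum F\le\delta$, and hence $\sum F(\bar x)\le0$. Lemma 6 gives $\bar x\in\Sigma$. But the only point of $\Sigma$ in $\overline U$ is the centre. This proves a).

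Next, start at the centre of $U$ and, in each block, multiply $v$ and all $v^{(l)}$ by $(1-\delta^2\|u\|^2)^{1/2}$. The point moves by $O(\delta^2)$. At the new point, $H'=0$, $Q=0$ and $\sum F=O(\delta^2)$. Thus $H_1=-\eta$ there, with $\eta=\delta^4+O(\delta^5)>0$.

Let $\sigma\in(-1,1)$ be the value of $s_1$ in the first block. In that block put $p=t$ and $s_1=\sigma+t^2/4$, keeping all other unknowns fixed. By (3.3), along this curve

$$H'=0,\qquad H_1=-\eta+\bigl(1-\tfrac12\sigma\bigr)t^2-\tfrac1{16}t^4. \tag{3.6}$$

The Jacobian matrix of $H'$ has rank $r-1$ along the curve. Indeed, in each block $\partial g_0/\partial v=2v\ne0$, while $s_l$ occurs only in $g_l$, with coefficient $-1$. So $H$ is regular wherever the polynomial in (3.6) has non-zero derivative.

For small $\delta$ that polynomial has a simple zero $t=O(\delta^2)$, and the corresponding point lies in $U$. This proves b). Beyond its positive maximum the polynomial decreases to $-\infty$ with non-zero derivative. This proves c). ∎

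**3.4. Consequences.** In the next theorem, $K$ stands for a sublevel set of the chosen merit function.

**Theorem 3.** *Assume (3.5), and let $K\subset E_r$ be a compact set containing a non-zero point. Then there is a quadratic system with a regular root such that $h^{-1}(K)$ has at least $m^{r-1}$ compact connected components containing no root.*

*There is also a quadratic system with a regular root for which each of $\alpha,\beta,q$ has at least $m^{r-1}$ false minima.*

Proof. After permuting the coordinates and changing a sign if necessary, the maximum of the first coordinate on $K$ is positive. Let it be attained at $b=(b_1,b')$. Take $H$ from Lemma 7, and choose $\kappa>0$ with $\kappa|H_1|<b_1$ on all the closed balls. Put

$$h=b+(\kappa H_1,\ H'/\varepsilon).$$

Then $h_1>0$ on the closed balls, so they contain no root.

If $h(x)\in K$, then $H_1(x)\le0$ and $\|H'(x)\|\le\varepsilon\operatorname{diam}K$. By Lemma 7a) and compactness, no point of $\partial U$ satisfies both conditions when $\varepsilon$ is small. The zero of $H$ in $U$ is mapped to $b\in K$. Hence each ball contains a compact component of $h^{-1}(K)$.

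The roots of $h$ are the solutions of $H=(-b_1/\kappa,-\varepsilon b')$. For small $\varepsilon$, a regular one exists by Lemma 7c) and the implicit function theorem.

For the second assertion, take $K=[-1,1]^r$ and $b=(1,0,\dots,0)$. Each of $\alpha,\beta,q$ equals 1 at the zero of $H$ in $U$ and exceeds 1 on $\partial U$. So the balls are traps of all three functions. The perturbation in Lemma 2 serves for all three at once, and it preserves a regular root. ∎

**Remark 1.** Let $\Psi:E_r\to(-\infty,+\infty]$ be lower semicontinuous, with a bounded sublevel set containing a non-zero point. Take that set for $K$. Then $\Psi\circ h$ has a non-root local minimum in each ball. This covers all norms and all continuous coercive functions. It also covers Nedoma's proposal to minimize $\sum h_i$ on $\Omega$ [1, footnote 5].

**Theorem 4.** *Assume (3.5). There is a nonsingular complete intersection of $r$ real quadrics in projective $n$-space whose real part has at least $m^{r-1}$ components. For fixed $r\ge3$, the largest possible number of components is $\Theta(n^{r-1})$.*

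Proof. The map $H$ has a regular zero in each ball and no zero on its boundary. Both properties survive small perturbations. By Bertini's theorem, a generic perturbation defines a nonsingular projective complete intersection, and each ball contains one of its real components. The matching upper bound follows from the bound on the sum of the Betti numbers in [5]. ∎

**Remark 2.** After the same perturbation, the problem $\min\{H_1\mid H'=0\}$ has a local minimum in each ball. These minima are strict by Lemma 1. Thus, for fixed $j\ge2$ and large $n$, a quadratic program with $j$ quadratic equality constraints can have a fixed positive fraction of the algebraic degree $2^j\binom nj$ realized by strict local minima.

## 4. COMPARISON OF THE RESIDUALS

**4.1. Any number of equations.**

**Theorem 5.** *For $n\ge1$, $r\ge3$ and $\varphi\in\{\alpha,\beta\}$,*

$$55^{-k}\,\Gamma\le M_\varphi(n,r)\le(k+3)\,4^k\,\Gamma. \tag{4.1}$$

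*If $r\le n+1$, the same bounds hold for $M_q(n,r)$. In all cases $M_q(n,r)\le3^n$.*

Proof. The upper bounds follow from Theorem 1 and Lemma 2.

Let $k=r-1\le n$. If $n\ge5k$, Theorem 3 gives at least $(n/(10k))^k$ false minima of each residual. If $n<5k$, that number is less than one, and the system $h=(1+\|x\|^2,0,\dots,0)$ suffices. Since $\Gamma\le(2en/k)^k$ and $20e<55$, the lower bound follows.

Let $r-1>n$, so that $k=n$. Take $r$ hyperplanes $\ell_i=0$ in general position. As is well known, they cut out $\binom{r-1}n$ bounded open cells. Put $h_i=1-\varepsilon\ell_i^2$, with $\varepsilon$ so small that all $h_i$ are positive on the closures of these cells.

Then $\alpha=\beta=1$ on the boundary of each cell and $\alpha=\beta<1$ inside it. So the cells are traps. Lemma 2 gives

$$M_\varphi(n,r)\ge\binom{r-1}n\ge\Bigl(\frac{r-1}n\Bigr)^n\ge(2e)^{-n}\Gamma.\qquad∎$$

**4.2. Square systems.** For $r=n$ the exponential factors in (4.1) are too coarse to compare the residuals. A plane example separates them.

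**Lemma 8.** *The function $f=-\xi^2-(\eta-4)^2$ has at least ten strict local minima on the set*

$$-\tfrac29\le\xi^2-\xi\le6,\qquad1\le\eta^2-\xi^2\le25. \tag{4.2}$$

*At each of them the gradients of the active constraints are independent.*

Proof. The first condition means $\xi\in[-2,\frac13]\cup[\frac23,3]$. Consider the three boundary arcs

$$\eta=\sqrt{25+\xi^2},\qquad\eta=-\sqrt{25+\xi^2},\qquad\eta=\sqrt{1+\xi^2}.$$

On the first arc $\eta>4$, and on the other two $\eta<4$. Hence $f$ has positive derivative in the vertical direction leading from any of them into the set. It therefore suffices to find strict local minima along the arcs. On each arc,

$$\frac{df}{d\xi}=\frac{4\xi(2-\eta)}{\eta}.$$

On the first two arcs this has the sign of $-\xi$, which gives minima at $\xi=-2,\frac13,3$. On the third it has the sign of $\xi(3-\xi^2)$, which gives minima at $\xi=-2,0,\frac23,3$. The total is ten.

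The gradients are independent because $2\xi-1\ne0$ and $\eta\ne0$ on the set (4.2). ∎

**Theorem 6.** *Let $r=n\ge3$ and $\varphi\in\{\alpha,\beta\}$. There is a quadratic system for which $\varphi$ has at least $10^{\lfloor(n-1)/2\rfloor}$ false minima, while $q$ has at most $3^n$ stationary points, roots included.*

Proof. Take $a=\lfloor(n-1)/2\rfloor$ copies of Lemma 8 in disjoint pairs of unknowns. Let $f$ be the sum of their objective functions and of the squares of the remaining unknowns. Normalize the constraints to the form $0\le G_i\le1$. If necessary add the constant function $G_i=\frac12$, so that $i=2,\dots,n$.

On the resulting set $P$, the function $f$ has at least $10^a$ strict local minima. Choose small disjoint balls around them. For a ball $U$ with centre $x_0$, choose $t$ with

$$f(x_0)<t<\min_{\partial U\cap P}f.$$

Since the active gradients are independent, $U$ contains a point $x_U$ with $f(x_U)<t$ and $0<G_i(x_U)<1$ for all $i$.

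Put $h_1=1+\varepsilon f$. For $i\ge2$ put $h_i=G_i$ in case A and $h_i=2G_i-1$ in case B. For small $\varepsilon$ we have $h_1>0$ on $\overline U$ and

$$\varphi(x_U)=1+\varepsilon f(x_U)<1+\varepsilon t.$$

A point of $\partial U$ with $\varphi\le1+\varepsilon t$ would satisfy $f\le t$ and would violate the constraints of $P$ by at most $\varepsilon|t|$. By compactness there is no such point for small $\varepsilon$. So the balls are traps. Lemma 2 gives a generic system with the required false minima, and Theorem 1 bounds the stationary points of its function $q$. ∎

**4.3. Conclusion.** For a fixed number $r\ge3$ of quadratic equations, the residuals $\alpha$, $\beta$ and $q$ all have $\Theta(n^{r-1})$ false minima in the worst case. No other norm lowers the order of the number of traps.

For square systems the minimax residuals can be exponentially worse than least squares. At $n=23$ they can have $10^{11}$ false minima, which exceeds the bound $3^{23}$ on all stationary points of $q$ for the same system. For fixed $n$ and growing $r$, their worst case grows like $r^n$, while that of $q$ stays bounded.

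We have not determined the exponential growth rate of $M_\alpha(n,n)$ or $M_\beta(n,n)$; the bounds above place the base between $\sqrt{10}$ and $9$. All these statements concern the worst case. They do not estimate how often the methods of [1] meet a false minimum on typical systems.

## Summary

For $r\ge3$ real quadratic equations in $n$ unknowns, the largest number of strict non-root local minima of either minimax residual is determined up to a factor $2^{O(\min(n,r-1))}$. For two equations this number is bounded independently of $n$.

For $r\ge3$ and $n\ge5(r-1)$, an explicit construction gives at least $\lfloor n/(5r-5)\rfloor^{r-1}$ root-free sublevel components, on a solvable system, for any prescribed norm of the residual. It also shows that for fixed $r\ge3$ the largest number of components of a nonsingular intersection of $r$ real quadrics in projective $n$-space has order $n^{r-1}$.

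For square quadratic systems, the false minima of a minimax residual can outnumber all stationary points of the sum of squares by a factor exponential in $n$.
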